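# Lower Bounds on Abstraction Size for Reward Shaping in Episodic RL

Claude

*Autonomous unpublished manuscript*

## Abstract

An abstract Markov Decision Process (MDP) can guide Reinforcement Learning (RL) by providing its optimal value function as a shaping potential. When episodes time out, this changes the optimal policy, at a cost known as the exploration loss. We determine how small this loss can be made by choosing the abstraction in the best possible way. We consider goal MDPs with effective horizon $H\ge2$ and geometric timeouts of mean $h$, and we resolve ties against the designer. With $N$ abstract states, the best loss is $\Theta(\min\{1,H/(Nh)\})$ in the worst case. The lower bound holds on one MDP with $O(N)$ states and three actions, for all state mappings and all abstract models at once. We also obtain the tight rate for episodes of fixed length. Finally, we consider domains in which one step changes the distance to the goal by at most two. There, for $h\le H$ and sufficiently small target loss, letting the potential depend on the previous abstract state as well reduces the worst-case number of abstract states by a factor $\Omega(H)$.

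## 1 Introduction

In goal-directed RL, an agent may act for a long time before it observes any reward. A coarse model of the environment is a natural source of earlier feedback. Cipollone et al. (2023) solve such a model and use its optimal value function as a potential for Reward Shaping (RS) in the ground MDP. They keep the potential of the last state when an episode times out, so that unsuccessful episodes are ranked by their progress. The resulting policy is biased, and they call its suboptimality the *exploration loss*.

Their main theorem bounds this loss by $2|\bar{\mathcal S}|(\epsilon+\gamma\nu)/(1-\gamma)^2$. Here $\bar{\mathcal S}$ is the abstract state space, $\nu$ measures the variation of values along the frontiers between blocks, and $\epsilon$ measures how much the biased policy differs from an optimal one. The bound is attractive when the abstraction is much smaller than the ground MDP. However, it leaves open whether a small abstraction with a small loss exists.

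In this paper, we answer this question in the worst case. We give the designer complete knowledge of the ground MDP and a free choice of both the mapping and the abstract values. The usual examples for approximate value functions do not apply to such a designer, because they select an unfavorable approximation. A good potential need not approximate the optimal value at all, and it may reuse its values in distant regions. Our lower bound must exclude all such potentials.

Our results concern finite goal MDPs with $H=1/(1-\gamma)\ge2$, and the worst policy among those that are optimal after shaping. We prove: (i) that the best abstraction with $N$ states has worst-case loss $\Theta(\min\{1,H/(Nh)\})$, for geometric timeouts of mean $h$; (ii) that the same rate holds for domains with only local moves, once $N\ge H(1+\log_2\min\{h,H\})$; (iii) the corresponding tight rate for fixed timeouts, in general goal MDPs; (iv) that in local domains with geometric timeouts and $h\le H$, a potential on two consecutive abstract states achieves loss $O(1/(Nh))$. The upper bounds are built from the optimal value function, so they are existence results. We make no claim about sample complexity.

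## 2 Preliminaries

**Notation.** For a distribution $\mu$ and a function $z$ on states, $\mu z$ is the expectation of $z$ under $\mu$. We write $T_az(s)=\sum_{s'}T(s,a,s')z(s')$. An action is *$z$-greedy* at $s$ if it maximizes $T_az(s)$, and a policy is $z$-greedy if all its actions are. The symbols $c_0,c\in(0,1)$ denote absolute constants, which we have not optimized.

**Goal MDPs.** A goal MDP $\mathcal M=\langle\mathcal S,\mathcal A,T,R,\gamma\rangle$ is a finite MDP with a set $\mathcal G$ of absorbing goal states. The reward is 1 on entering $\mathcal G$, and 0 otherwise. Throughout, $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. Policies $\rho$ are deterministic and stationary, unless stated otherwise.

Let $\tau$ be the time of arrival in $\mathcal G$, and put $v^\rho(s)=\mathbb E^\rho_s[\gamma^\tau]$ and $v=\max_\rho v^\rho$. Outside $\mathcal G$, we have $v^\rho=\gamma V^\rho$ and $Q^*(s,a)=T_av(s)$. In particular, $V^*-V^\rho\ge v-v^\rho$. With $\operatorname{gap}(s,a)=V^*(s)-Q^*(s,a)$, the Bellman equations give

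$$V^*(s)-V^\rho(s)=\mathbb E^\rho_s\sum_{t<\tau}\gamma^t\operatorname{gap}(s_t,a_t).\tag{1}$$

**Local MDPs.** The quantity $d(s)=\log_\gamma v(s)$ acts as a distance to the goal. In a deterministic MDP it is the length of a shortest path. For $C\ge1$, a goal MDP is *$C$-local* if $v>0$ and $|d(s)-d(s')|\le C$ whenever $T(s,a,s')>0$.

Navigation domains are the main example. Suppose that $v>0$ and that the two ends of every possible transition can be reached from one another in expected time at most $C$, where arrival at a goal also counts. Then the MDP is $C$-local, by Jensen's inequality.

## 3 Framework

An abstraction affects the shaped rewards only through its mapping and its values, so we describe it by these alone.

**Definition 1.** An *abstraction of size $N$* consists of a mapping $\phi$ and a real function $\Phi$. The mapping sends $\mathcal G$ to an abstract goal $\star$, and the other states to at most $N$ further abstract states. The potential at time $t$ is

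- $\Phi_t=\Phi(\phi(s_t))$, for a *first-order* abstraction;
- $\Phi_t=\Phi(\phi(s_{t-1}),\phi(s_t))$, with $s_{-1}=s_0$, for a *second-order* abstraction.

In both cases, $\Phi_t=0$ when $s_t\in\mathcal G$.

The method of Cipollone et al. (2023) is first-order, and its size is that of the lowest abstract layer, however many layers lie above it. Conversely, every first-order $\Phi$ with values in $[0,1]$ is the optimal value function of an abstract goal MDP. It suffices to give each abstract state one action, which reaches $\star$ with a suitable probability and stays in place otherwise.

Without timeouts, RS preserves the optimal policies (Ng, Harada, and Russell 1999), and the exploration loss is zero. The timeout must therefore be part of the model. We interrupt the episode with probability $1/h$ after each transition, for a real $h\ge1$. This keeps the biased problem stationary, with discount

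$$\beta=\gamma(1-1/h).$$

Fixed timeouts are treated in Section 4.3.

**Definition 2.** A policy is *biased* if it maximizes $\mathbb E\sum_{t<\tau}\beta^t(R_t+\gamma\Phi_{t+1}-\Phi_t)$ from every state, where $R_t=R(s_t,a_t,s_{t+1})$. The *exploration loss* is the largest value of $V^*(s)-V^\rho(s)$ over states $s$ and biased policies $\rho$. Its infimum over first-order abstractions of size $N$ is $L_1(\mathcal M,N)$. Its infimum over second-order ones is $L_2(\mathcal M,N)$.

The next lemma expresses the size of an abstraction as a constraint on a Bellman residual. Its first part is the known relation between shaping and reduced discounts (Efroni et al. 2018; Cheng, Kolobov, and Swaminathan 2021). The appendix contains the proofs of all statements.

**Lemma 1.** *The biased policies are the optimal policies for discount $\beta$ and reward $R_t+\frac\gamma h\Phi_{t+1}$. For a first-order abstraction of size $N$, they are the $z$-greedy policies of some $z:\mathcal S\to\mathbb R$ such that*

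$$f:=z-\beta\max_aT_az\quad\text{takes at most }N\text{ values outside }\mathcal G.\tag{2}$$

The upper bounds for geometric timeouts follow from a perturbation argument.

**Lemma 2.** *Let $\rho$ be optimal, with discount $\beta$, for a reward that is zero once a goal has been reached, and whose expectation at each $(s,a)$ with $s\notin\mathcal G$ is*

$$-\Delta(s,a)+\xi(s,a)+\psi(s)-\beta T_a\psi(s).$$

*Suppose that $\Delta\ge\operatorname{gap}$, $\min_a\Delta(s,a)=0$, $|\xi|\le\eta$, and $\psi=0$ on $\mathcal G$. Then $V^*-V^\rho\le2\eta H$.*

## 4 Abstraction Size

Merging two states whose values differ by $1/N$ can cause one mistake of that size. To obtain the further factor $H/h$, we need a domain in which mistakes recur along the whole route to the goal, whatever the potential.

### 4.1 The Corridor

The domain is a line of stations, and each station offers the agent a random choice between two lotteries. Some choices test whether the agent's valuation of the stations is nearly affine in their true value. The others test whether it values certain *probe* states consistently with the stations. We will show that passing most tests of both kinds requires many distinct potential values.

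**Parameters.** Given $\gamma,h,N$, let

$$J=\lfloor H/2\rfloor,\qquad n=\lceil4N/J\rceil,\qquad \Lambda=1+\log_2\min\{h,H\},$$

$$b=\frac J{32h},\qquad K=\lceil\log_2\min\{2J,64h\}\rceil,\qquad\lambda_k=2^{-k}\min\{1,b\}.$$

Then $J\ge H/4$, $1\le K\le7\Lambda$, and $\lambda_K\le b/(2J)$. For $0\le j\le J$, let $u_j=\gamma^{2(J-j)}$. For $j<J$, let

$$m_j=u_j/\gamma,\qquad w_j=m_j-u_j,\qquad p_j=\frac{w_j}{5nh}.$$

We will often use

$$u_0\ge\gamma^H\ge\tfrac14,\qquad w_j\ge\frac1{4\gamma H},\qquad u_{j+1}-m_j=\frac{w_j}\gamma.\tag{3}$$

Divide $I_j=(m_j,u_{j+1})$ into $n$ intervals of equal length, with midpoints $y_{j,1}<\dots<y_{j,n}$.

**States and actions.** Station $j$ is a set of states $\mathcal D_j$ with a distribution $\mu_j$ on it. The last station, $\mathcal D_J$, consists of the single goal state. For $y=(1-\theta)u_j+\theta u_{j+1}$ with $\theta\in[0,1]$, we write $[y]$ for the distribution $(1-\theta)\mu_j+\theta\mu_{j+1}$.

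There are three actions: 1, 2, and *wait*, which leaves the state unchanged. For $j<J$ and $1\le i\le n$, there is a probe state $x_{j,i}$, outside the stations, where actions 1 and 2 both lead to $[y_{j,i}]$. For $j<J$, station $j$ contains the following states, with $1\le i\le n$ and $1\le k\le K$.

| State | Weight in $\mu_j$ | Action 1 | Action 2 |
|---|---|---|---|
| $s^+_{j,i}$ | $\frac1{4n}$ | $[m_j]$ | $\frac12x_{j,i}+\frac12[2m_j-\gamma y_{j,i}-2p_j]$ |
| $s^-_{j,i}$ | $\frac1{4n}$ | $\frac12x_{j,i}+\frac12[2m_j-\gamma y_{j,i}]$ | $[m_j-p_j]$ |
| $s^\circ_{j,k}$ | $\frac1{2K}$ | $[m_j]$ | $\theta_{j,k}\,\mu_{j-1}+(1-\theta_{j,k})\,\mu_{j+1}$ |

The weight $\theta_{j,k}\in(0,1)$ is defined by

$$\theta_{j,k}u_{j-1}+(1-\theta_{j,k})u_{j+1}=m_j-\lambda_kw_j/3.$$

As an exception, both actions lead to $[m_0]$ at $s^\circ_{0,k}$. Since $\gamma y_{j,i}\in(u_j,m_j)$, every number in brackets in the table lies in $[u_j,u_{j+1}]$. The corridor has $J(3n+K)+1=O(N+H\Lambda)$ states.

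We measure the mistakes of a policy by

$$\Sigma(\rho)=\sum_{j<J}\ \sum_{s\in\mathcal D_j}\mu_j(s)\operatorname{gap}(s,\rho(s)).$$

**Lemma 3.** *In the corridor, $v=u_j$ on $\mathcal D_j$ and $v(x_{j,i})=\gamma y_{j,i}$, and the MDP is 2-local. Action 1 is optimal everywhere. Action 2 has gap $p_j$ at $s^\pm_{j,i}$, and gap $\lambda_kw_j/3$ at $s^\circ_{j,k}$ for $j\ge1$. Every policy satisfies*

$$\mu_0(v-v^\rho)\ge\min\{1/8,\ \Sigma(\rho)/16\}.$$

### 4.2 Exploration Loss of Small Abstractions

Fix any $z:\mathcal S\to\mathbb R$, and let $g(y)=[y]z$. This is the agent's valuation of a lottery whose true value is $y$. The function $g$ is continuous, and it is affine on each $[u_j,u_{j+1}]$, with a slope that we call $\sigma_j$.

**Lemma 4.** *Suppose that waiting is not $z$-greedy at any non-goal state. Then $\sigma_j>0$ for all $j<J$.*

Under this hypothesis, we measure the increases in slope by

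$$\kappa_j=\max\{0,\,1-\sigma_{j-1}/\sigma_j\}\in[0,1),\qquad1\le j<J.$$

Where the slope increases, the agent is willing to pay for risk. The states $s^\circ_{j,k}$ offer risk at $K$ different prices.

**Lemma 5.** *Under the hypothesis of Lemma 4, if $\sum_j\kappa_j>b$, then every $z$-greedy policy has $\Sigma(\rho)\ge b/(96KH)$.*

If the slope increases little in total, the designer cannot reuse potential values along the corridor. This is the step that uses the size of the abstraction.

**Lemma 6.** *Under the hypothesis of Lemma 4, if $\sum_j\kappa_j\le b$ and $z$ satisfies (2), then every $z$-greedy policy has $\Sigma(\rho)\ge1/(1280\,nh)$.*

**Proposition 1.** *For every $z$ satisfying (2) on the corridor, some $z$-greedy policy $\rho$ has*

$$\max_s\,\bigl(v(s)-v^\rho(s)\bigr)\ge\frac{c_0}h\min\Bigl\{\frac HN,\frac1\Lambda\Bigr\}.$$

*Unless waiting is $z$-greedy at some non-goal state, this holds for every $z$-greedy policy.*

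Thus, ties matter here only when waiting forever is itself a biased behavior. Slowing the corridor down removes the factor $\Lambda$ and gives our main result.

**Theorem 1.** *Let $\gamma\ge1/2$, $h\ge1$ and $N\ge1$. Every goal MDP satisfies $L_1(\mathcal M,N)\le\min\{1,H/(Nh)\}$, with a potential in $[0,1]$. Conversely, there is a goal MDP with $O(N)$ states and three actions such that*

$$L_1(\mathcal M,N)\ge c\,\min\Bigl\{1,\frac H{Nh}\Bigr\}.$$

The upper bound is obtained by rounding $V^*$ to $N$ levels. In the worst case, no choice of mapping, abstract actions, abstract discount or hierarchy depth improves on this by more than a constant factor. Moreover, the hard MDP is only a constant factor larger than the abstractions that it defeats.

The corridor itself gives the same obstruction for local domains.

**Theorem 2.** *For all $\gamma\ge1/2$, $h\ge1$ and $N\ge1$, there is a 2-local goal MDP with three actions such that*

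$$L_1(\mathcal M,N)\ge\frac ch\min\Bigl\{\frac HN,\frac1\Lambda\Bigr\}.$$

*For $N\ge H\Lambda$, the worst case over 2-local MDPs is therefore $\Theta(H/(Nh))$.*

### 4.3 Episodes of Fixed Length

Suppose now that every episode is interrupted after exactly $h$ steps, for an integer $h\ge1$. A *biased plan* is a sequence of $h$ decision rules that maximizes $\mathbb E[\sum_{t<h}\gamma^tR_t+\gamma^h\Phi_h]$ from every state. Up to the constant $\Phi_0$, this is the shaped return of the episode. We evaluate a plan by repeating it every $h$ steps, and we again take the worst biased plan and the worst initial state.

**Theorem 3.** *For episodes of fixed length $h$ and $\gamma\ge1/2$, the worst case over goal MDPs of the best loss among first-order abstractions of size $N$ is*

$$\Theta\Bigl(\min\Bigl\{1,\frac{\gamma^h}{N(1-\gamma^h)}\Bigr\}\Bigr).$$

For $h\le H$, this is the rate of Theorem 1.

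## 5 Second-Order Abstractions

We return to geometric timeouts. In the corridor, a first-order potential has to distinguish positions along the whole route. A second-order potential only has to recognize the progress made in the last step. In a local MDP, this progress can be recovered from the rounded distance to the goal, taken modulo a small number.

**Theorem 4.** *Let $\mathcal M$ be a $C$-local goal MDP with $1\le C\le H/2$. Suppose that every action changes the state with probability at most $q$, where $q=1$ is always allowed. For every odd $N\ge3$,*

$$L_2(\mathcal M,N)\le\frac{8C}{N-1}\Bigl(\frac1h+\frac{1+4qC}H\Bigr).$$

This is still potential-based RS, on pairs of consecutive states, so it introduces no bias in the absence of timeouts. Its potential may leave $[0,1]$. The comparison with Section 4 is fair, because the lower bounds there allow all real values.

**Corollary 1.**

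*(a) Let $H\ge\max\{4,h\}$ and $0<\varepsilon\le c/(2h\Lambda)$. To achieve loss at most $\varepsilon$ on every 2-local MDP, first-order abstractions of size $\Theta(H/(h\varepsilon))$ are necessary and sufficient. Second-order abstractions of size $O(1/(h\varepsilon))$ suffice.*

*(b) Let $H\ge8h$ and $0<\varepsilon\le c/2$. There is a goal MDP on which loss at most $\varepsilon$ requires first-order size $\Omega(H/(h\varepsilon))$, while second-order size $O(1/\varepsilon)$ suffices.*

These second-order bounds remain independent of $H$ if we count pairs of abstract states. Some polynomial dependence on the accuracy is still necessary.

**Proposition 2.** *For all $\gamma\ge1/2$, $h\ge1$ and $N\ge1$, there is a 2-local goal MDP with*

$$L_2(\mathcal M,N)\ge\frac c{hN^2\log_2(2N)}.$$

This proposition relies on the adverse resolution of ties in Definition 2, as does the case $\gamma^h<1/2$ of Theorem 3.

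## 6 Related Work

The shaping scheme and the exploration loss are due to Cipollone et al. (2023), building on the analysis of episodic RS by Grześ (2017). Canonaco et al. (2024) give conditions on the episode length, and on the potential at the goal, under which RS preserves an ordering of policies. They do not bound the size of the abstraction. Proposition 1 places no condition on $z$ at the goal, so an additional goal bonus does not avoid our lower bound, which concerns the untruncated return.

With geometric timeouts, the biased problem coincides with those of Efroni et al. (2018) and Cheng, Kolobov, and Swaminathan (2021). Efroni, Ghavamzadeh, and Mannor (2020) analyze fixed lookahead with approximate values and with a given abstraction. The upper bounds in Theorems 1 and 3 are routine arguments of this kind, and the contribution lies in the matching lower bounds. Classical tightness examples for greedy policies fix an unfavorable value approximation (Bertsekas and Tsitsiklis 1996). Van Roy (2006) and Russo (2020) fix a partition and study particular algorithms on it. We are not aware of an earlier lower bound of our order that holds for all partitions and all values.

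Sowerby, Zhou, and Littman (2022) use linear programming to find rewards that remain correct under a small discount. They report jagged solutions, which is the type of reward that Lemma 6 must take into account. Our proof borrows two standard devices: random prices on a geometric scale, from auction design, and the covering argument of the one-sided maximal inequality.

Storing distances modulo three is a known technique for compressing heuristics in deterministic search (Breyer and Korf 2010). Theorem 4 adapts this idea to stochastic, discounted problems and realizes it as a potential. Second-order abstract MDPs were used by Cipollone, Iocchi, and Leonetti (2025) for a different purpose, namely to model how a block is entered.

## 7 Conclusion

We have determined, up to constants, the worst-case relation between the size of a first-order abstraction, the episode length and the exploration loss. With geometric timeouts, a small loss $\varepsilon$ requires $Nh=\Omega(H/\varepsilon)$ in the worst case. In local domains with $h\le H$, one step of memory in the potential removes the dependence on $H$.

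Two gaps remain for 2-local MDPs. We have not determined the first-order rate when $N$ is much smaller than $H\Lambda$. For second-order abstractions, the dependence on $N$ lies between $1/(N^2\log N)$ and $1/N$.

## A Proofs of formal statements

### A.1 Lemma 1 – biased reward

Write $\gamma\Phi_{t+1}=\beta\Phi_{t+1}+\frac\gamma h\Phi_{t+1}$. The sum $\sum_{t<\tau}\beta^t(\beta\Phi_{t+1}-\Phi_t)$ telescopes to $-\Phi_0$, which does not depend on the policy. This proves the first claim. For either order, the remaining reward is a function of $(\phi(s_t),\phi(s_{t+1}))$.

Let $U$ be the optimal value for this reward and discount $\beta$. In the first-order case, put $z=1$ on $\mathcal G$ and $z=\frac\gamma h\Phi\circ\phi+\beta U$ elsewhere. At a non-goal state $s$, the optimal value of action $a$ is $T_az(s)$. Hence the optimal policies are the $z$-greedy ones, $U=\max_aT_az$, and $f=\frac\gamma h\Phi\circ\phi$ outside $\mathcal G$. ∎

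### A.2 Lemma 2 – perturbed rewards

The terms in $\psi$ add $\psi(s_0)$ to the value of every policy. The terms in $\xi$ contribute at most $\eta/(1-\beta)$ in absolute value.

Let $P$ be the transition matrix of $\rho$ restricted to non-goal states, let $\Delta_\rho(s)=\Delta(s,\rho(s))$, and let $B=(I-\beta P)^{-1}\Delta_\rho$. Comparing $\rho$ with a policy that has $\Delta=0$ gives $0\le B\le2\eta/(1-\beta)$. By (1),

$$V^*-V^\rho\le(I-\gamma P)^{-1}\Delta_\rho=B+(\gamma-\beta)(I-\gamma P)^{-1}PB\le\frac{1-\beta}{1-\gamma}\max B\le2\eta H.\qquad∎$$

### A.3 Lemma 3 – values of the corridor

Take the claimed values as a candidate for $v$. At a state of $\mathcal D_j$ with $j<J$, action 1 has expected next value $m_j=u_j/\gamma$. Action 2 falls short of this by the stated gap, or by zero at $s^\circ_{0,k}$. Waiting gives $u_j<m_j$. At a probe, moving gives $y_{j,i}$ and waiting gives $\gamma y_{j,i}$.

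The candidate therefore solves $v=\gamma\max_aT_av$ outside the goal and equals 1 at the goal, so it is $v$. Every transition changes $v$ by a factor in $[\gamma^2,\gamma^{-2}]$, which proves locality.

Start from $\mu_0$, and let $\tau_j$ be the first time in $\mathcal D_j$. No station can be skipped, so $\tau_j\le\tau$. Every transition that enters $\mathcal D_j$ draws its state from $\mu_j$. Hence, given $\tau_j=t<\infty$, the state $s_t$ has distribution $\mu_j$.

Let $\ell=\mu_0(v-v^\rho)$. Keeping only the times $\tau_j$ in (1), we get

$$\ell\ge\gamma\,\mathbb E[\gamma^\tau]\,\Sigma(\rho)=\gamma(u_0-\ell)\,\Sigma(\rho).$$

If $\ell\le1/8$, the right side is at least $\Sigma(\rho)/16$. ∎

### A.4 Lemma 4 – positive slopes

Let $\rho$ be $z$-greedy. The hypothesis gives $z(s)<T_{\rho(s)}z(s)$ at every non-goal state. In particular, $z(x_{j,i})<g(y_{j,i})$, and the right side is a convex combination of $g(u_j)$ and $g(u_{j+1})$.

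Now average the inequality $z(s)<T_{\rho(s)}z(s)$ over $\mu_j$. It follows that $g(u_j)$ is strictly smaller than a convex combination of $g(u_{j-1})$, $g(u_j)$ and $g(u_{j+1})$. The first of these is absent for $j=0$, so $g(u_0)<g(u_1)$. For $j\ge1$, the inequality $g(u_{j-1})<g(u_j)$ forces $g(u_j)<g(u_{j+1})$. The claim follows by induction. ∎

### A.5 Lemma 5 – increasing slopes

We first show that $\kappa_j\ge\lambda_k$ forces action 2 at $s^\circ_{j,k}$. By (3) and $\gamma\ge1/2$,

$$\theta_{j,k}(u_j-u_{j-1})\ge\frac{w_j}\gamma\cdot\frac{u_j-u_{j-1}}{u_{j+1}-u_{j-1}}=\frac{\gamma\, w_j}{1+\gamma^2}\ge\frac25w_j.$$

At $u_{j-1}$, the function $g$ exceeds the affine extension of its $j$-th piece by $(\sigma_j-\sigma_{j-1})(u_j-u_{j-1})$. If $\kappa_j\ge\lambda_k$, then at $s^\circ_{j,k}$ we have

$$T_2z-T_1z=\theta_{j,k}(u_j-u_{j-1})(\sigma_j-\sigma_{j-1})-\frac{\sigma_j\lambda_kw_j}3\ge\sigma_jw_j\Bigl(\frac{2\kappa_j}5-\frac{\lambda_k}3\Bigr)>0.$$

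Waiting is not greedy, so action 2 is taken.

Next, let $\kappa'_j=\min\{\kappa_j,\lambda_0\}$. Then $\sum_j\kappa'_j\ge b$. This is clear if no term is truncated. If one is, then $\lambda_0<1$, so that term equals $\lambda_0=b$.

The terms smaller than $\lambda_K$ sum to at most $J\lambda_K\le b/2$. For each remaining $j$, some $k\in\{1,\dots,K\}$ satisfies $\lambda_k\le\kappa'_j\le2\lambda_k$. The policy takes action 2 at $s^\circ_{j,k}$, with a gap of at least $\kappa'_jw_j/6\ge\kappa'_j/(24H)$. Therefore,

$$\Sigma(\rho)\ge\frac1{2K}\cdot\frac1{24H}\cdot\frac b2=\frac b{96KH}.\qquad∎$$

### A.6 Lemma 6 – counting potential values

**Calm stations.** Call $j\in\{0,\dots,J-1\}$ *calm* if

$$\sum_{l=j'+1}^j\kappa_l\le\frac{j-j'}{16h}\qquad\text{for all }0\le j'<j.$$

Take the largest index $j$ that is not calm, together with a violating $j'$. Remove $j'+1,\dots,j$, and repeat among the indices up to $j'$. The removed intervals are disjoint and cover all indices that are not calm. Their total length is at most $16h\sum_l\kappa_l\le16hb=J/2$. Thus, at least $J/2$ indices are calm.

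**An increasing function.** For $y\in I_j$, both $y$ and $\gamma y$ lie in $[u_j,u_{j+1}]$. Since $1-\beta=\gamma/h+1/H$, we have

$$\Psi(y):=g(\gamma y)-\beta g(y)=\frac\gamma h\,g(y)+\frac1H\bigl(g(y)-\sigma_jy\bigr).\tag{4}$$

On $I_j$, the function $\Psi$ is affine with slope $\gamma\sigma_j/h>0$. We claim that it is strictly increasing on the union of the intervals $I_j$ with $j$ calm.

Let $j$ be calm, let $j'<j$, and take $y'\in I_{j'}$ and $y\in I_j$. Put $\delta=\min\{1,(j-j')/(16h)\}>0$. From $\sigma_{l-1}\ge(1-\kappa_l)\sigma_l$ we obtain, for $l\le j$,

$$\sigma_l\ge\sigma_j\prod_{r=l+1}^j(1-\kappa_r)\ge\sigma_j\Bigl(1-\frac{j-l}{16h}\Bigr).\tag{5}$$

All slopes are positive, so $\sigma_l\ge(1-\delta)\sigma_j$ for $j'\le l\le j$. Consequently,

$$\begin{aligned}\bigl(g(y)-\sigma_jy\bigr)-\bigl(g(y')-\sigma_{j'}y'\bigr)&\ge(1-\delta)\sigma_j(y-y')-\sigma_jy+(1-\delta)\sigma_jy'\\&=-\delta\sigma_jy\ \ge\ -\delta\sigma_j.\end{aligned}\tag{6}$$

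Now consider the indices $l$ with $j'<l\le j$ and $j-l\le8h$. There are at least $\min\{j-j',8h\}\ge8h\delta$ of them. Each contributes at least $\sigma_jw_l$ to $g(y)-g(y')$:

- for $l<j$, the interval $[u_l,u_{l+1}]$ has length at least $2w_l$, and its slope is at least $\sigma_j/2$ by (5);
- for $l=j$, the interval $[u_j,y]$ has length at least $w_j$ and slope $\sigma_j$.

The other contributions are positive. By (3),

$$\frac\gamma h\bigl(g(y)-g(y')\bigr)\ge\frac\gamma h\cdot8h\delta\cdot\frac{\sigma_j}{4\gamma H}=\frac{2\delta\sigma_j}H.$$

Together with (4) and (6), this gives $\Psi(y)-\Psi(y')\ge\delta\sigma_j/H>0$, which proves the claim.

**Probes.** Say that $x_{j,i}$ *passes* if $\rho$ takes action 1 at both $s^+_{j,i}$ and $s^-_{j,i}$. Since $g$ is affine on $[u_j,u_{j+1}]$, these two greedy choices give

$$|z(x_{j,i})-g(\gamma y_{j,i})|\le2\sigma_jp_j.$$

Waiting is not greedy at the probe, so $f(x_{j,i})=z(x_{j,i})-\beta g(y_{j,i})$. For a passing probe, we thus have $|f(x_{j,i})-\Psi(y_{j,i})|\le2\sigma_jp_j$. Dividing this tolerance by the slope of $\Psi$ gives

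$$\frac{2hp_j}\gamma=\frac25\cdot\frac{w_j}{\gamma n},$$

which is less than half the length of a subinterval of $I_j$. Hence $f(x_{j,i})=\Psi(\tilde y)$ for some $\tilde y$ in the interior of the $i$-th subinterval.

By the claim, passing probes at calm stations have pairwise distinct values of $f$. By (2), there are at most $N\le nJ/4$ of them. Calm stations have at least $nJ/2$ probes, so at least $nJ/4$ probes do not pass. Each accounts for a distinct state of weight $1/(4n)$ with gap $p_j\ge1/(20nhH)$. Therefore,

$$\Sigma(\rho)\ge\frac{nJ}4\cdot\frac1{4n}\cdot\frac1{20nhH}\ge\frac1{1280\,nh}.\qquad∎$$

### A.7 Proposition 1 and Theorem 2 – loss in the corridor

If waiting is $z$-greedy at a non-goal state $s$, then some greedy policy has $v^\rho(s)=0$, while $v(s)\ge u_0\ge1/4$.

Otherwise, Lemma 5 or Lemma 6 applies to every greedy policy. We have $b\ge H/(128h)$, $K\le7\Lambda$ and $n\le17\max\{1,N/H\}$. In both cases,

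$$\Sigma(\rho)\ge\frac1{86016\,h}\min\Bigl\{\frac HN,\frac1\Lambda\Bigr\}.$$

Lemma 3 then gives Proposition 1. The lower bound of Theorem 2 follows by Lemmas 1 and 3, and the matching upper bound is proved next. ∎

### A.8 Theorem 1 – general goal MDPs

**Upper bound.** Divide $[0,1]$ into $N$ equal intervals. Map each non-goal state to the interval that contains $V^*(s)$, and use its midpoint as the potential. Then $\Phi\circ\phi=V^*+\omega$, with $|\omega|\le1/(2N)$. The reward of Lemma 1 has expectation

$$-\operatorname{gap}(s,a)+\frac\gamma hT_a\omega(s)+V^*(s)-\beta T_aV^*(s).$$

Lemma 2, with $\eta=1/(2Nh)$, bounds the loss by $H/(Nh)$. The loss is also at most 1.

**Lower bound.** Define

$$H'=\max\{2,\min\{N,H/h\}\},\qquad h'=1+(h-1)\frac{H'}H,\qquad q=\frac{H'-1}{H-1}\in(0,1].$$

Let $\gamma'=1-1/H'$ and $\beta'=\gamma'(1-1/h')$. Let $T'$ be the transition function of the corridor with parameters $\gamma',h',N$, and let $\Lambda'=1+\log_2\min\{h',H'\}$.

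The MDP $\mathcal M$ has the same states and actions, and discount $\gamma$. Each action follows $T'$ with probability $q$ and leaves the state unchanged otherwise. Direct substitution gives

$$\frac{q\gamma}{1-(1-q)\gamma}=\gamma',\qquad1-(1-q)\beta=\frac{h'}h,\qquad\frac{q\beta}{1-(1-q)\beta}=\beta'.$$

By the first identity, every policy has the same $v^\rho$ in the two MDPs. Every $z$ has the same greedy policies in both, and the other two identities give

$$z-\beta\max_aT_az=\frac{h'}h\bigl(z-\beta'\max_aT'_az\bigr).$$

Condition (2) therefore transfers to the corridor. By Lemma 1 and Proposition 1,

$$L_1(\mathcal M,N)\ge\frac{c_0}{h'}\min\Bigl\{\frac{H'}N,\frac1{\Lambda'}\Bigr\}.$$

If $H\ge2h$, then $H'\le H/h$, so $h'\le2$ and $\Lambda'\le2$. Also, $H'/N\ge\min\{1,H/(Nh)\}$. The bound is at least $\frac{c_0}4\min\{1,H/(Nh)\}$.

If $H<2h$, then $H'=2$, $\Lambda'\le2$ and $h'\le4h/H$. The bound is at least $c_0H/(8Nh)$.

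In both cases, there are $O(N+H'\Lambda')=O(N)$ states. ∎

### A.9 Theorem 3 – fixed timeouts

**Upper bound.** Use the rounded potential of A.8, viewed as a function on $\mathcal S$. Let $\mathcal B$ be the optimal $h$-step Bellman operator, and let $\mathcal B_\pi$ be that of a biased plan $\pi$. Both are $\gamma^h$-contractions in the maximum norm, and $\mathcal B\Phi=\mathcal B_\pi\Phi$. Hence

$$\|V^*-V^\pi\|\le\|\mathcal BV^*-\mathcal B\Phi\|+\|\mathcal B_\pi\Phi-\mathcal B_\pi V^\pi\|\le\frac{\gamma^h}N+\gamma^h\|V^*-V^\pi\|.$$

Rearranging gives the bound.

**Lower bound for $\gamma^h\ge1/2$.** Take the corridor with discount $\gamma^h$, timeout parameter 1 and size parameter $N$, and call its transition function $T'$. After each action at a non-goal state, insert a deterministic chain of $h-1$ new states before the transition of $T'$ occurs. Give the new MDP discount $\gamma$.

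From an original non-goal state $s$, an episode that starts with action $a$ has objective $\gamma^{h-1}T'_az(s)$, where $z=1$ at the goal and $z=\gamma\,\Phi\circ\phi$ elsewhere. The corridor has biased discount zero, so $z$ satisfies its condition (2).

Every $z$-greedy policy extends to a biased plan. Started at an original state, the repeated plan simulates that policy with $h$ steps per move, and it has the same value $v^\rho$. Proposition 1 gives a loss of at least $c_0\min\{1,\,1/(N(1-\gamma^h))\}$.

**Lower bound for $\gamma^h<1/2$.** Take states $x_0,\dots,x_N$, where $x_i$ moves to the goal with probability $i/N$ and to a dead end otherwise. For each pair $i<i'$, add a state whose two actions lead to $x_i$ and to $x_{i'}$ in exactly $h$ steps. Some pair has equal potentials, and a biased plan may choose its worse member. The loss is at least $\gamma^h/N\ge\gamma^h/(2N(1-\gamma^h))$. ∎

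### A.10 Theorem 4 – second-order potential

**The mapping.** Let $\zeta=C\ln(1/\gamma)$, so that $\zeta\le2C/H\le1$, and let $\delta=2\zeta/(N-1)$. Write

$$\ln v(s)=\delta k(s)+\omega(s),\qquad k(s)\in\mathbb Z,\quad\omega(s)\in[0,\delta).$$

Both $k$ and $\omega$ vanish on $\mathcal G$. For a non-goal state, let $\phi(s)=k(s)\bmod N$.

Let $\langle\bar s'-\bar s\rangle$ be the representative of $\bar s'-\bar s$ modulo $N$ with absolute value at most $(N-1)/2$, where $\star$ is read as 0. By locality, every possible transition has $|k(s')-k(s)|\le(N-1)/2$. Hence $\langle\phi(s')-\phi(s)\rangle=k(s')-k(s)$.

**The potential.** Define

$$W(\bar s,\bar s')=\gamma e^{\delta\langle\bar s'-\bar s\rangle}-1.$$

Put $\chi(\star)=0$, and $\chi(\bar s)=1-W(\bar s,\star)$ otherwise. For $\bar s'\ne\star$, let

$$\Phi(\bar s,\bar s')=\frac h\gamma\bigl(W(\bar s,\bar s')+\chi(\bar s)-\beta\chi(\bar s')\bigr).$$

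On every transition from a non-goal state, the reward of Lemma 1 is then $W(\bar s,\bar s')+\chi(\bar s)-\beta\chi(\bar s')$. This includes transitions into the goal, where both expressions equal 1.

**The loss.** For a possible transition from $s\notin\mathcal G$ to $s'$, put

$$\alpha=\ln\frac{\gamma v(s')}{v(s)},\qquad\alpha'=\ln\gamma+\delta\bigl(k(s')-k(s)\bigr).$$

Both lie in $[-2\zeta,\zeta]$, and $\alpha'-\alpha=\omega(s)-\omega(s')$. Therefore,

$$W(\phi(s),\phi(s'))=(e^\alpha-1)+\omega(s)-\omega(s')+\int_\alpha^{\alpha'}(e^u-1)\,du.$$

Since $\zeta\le1$, the integrand is at most $2\zeta$ in absolute value. The integral is thus at most $2\zeta\delta$ in absolute value, and it vanishes when $s'=s$.

Now take expectations under action $a$. The first term gives $-\Delta(s,a)$, where $\Delta=\operatorname{gap}/V^*\ge\operatorname{gap}$. The next two give

$$\omega(s)-\beta T_a\omega(s)-(1-\beta)T_a\omega(s).$$

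Lemma 2 applies with $\psi=\omega+\chi\circ\phi$ and

$$\eta=\delta(1-\beta+2q\zeta)\le\frac{4C}{(N-1)H}\Bigl(\frac1h+\frac{1+4qC}H\Bigr).\qquad∎$$

### A.11 Corollary 1 – separation

Let $N=\lceil cH/(2h\varepsilon)\rceil$. In both parts the number being rounded exceeds 1, so $cH/(Nh)>\varepsilon$.

(a) Here $N\ge H\Lambda$, so Theorem 2 gives a 2-local MDP with $L_1(\mathcal M,N)>\varepsilon$. Theorem 1 gives the matching sufficient size. For odd $N'\ge3$, Theorem 4 with $C=2$ and $q=1$ gives $L_2(\mathcal M,N')\le160/((N'-1)h)$ on every 2-local MDP.

(b) Here $N\ge H/h$, so the MDP of A.8 has $L_1(\mathcal M,N)>\varepsilon$, with $H'=H/h$ and $q\le1/h$. Its distances $d$ are those of the corridor multiplied by $\ln\gamma'/\ln\gamma\le2H/H'=2h$. Hence it is $4h$-local, and $4h\le H/2$. For odd $N'\ge3$, Theorem 4 gives

$$L_2(\mathcal M,N')\le\frac{32h}{N'-1}\Bigl(\frac1h+\frac{17}H\Bigr)\le\frac{100}{N'-1}.\qquad∎$$

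### A.12 Proposition 2 – second-order lower bound

Keep $J,u_j,m_j,w_j,y_{j,i}$ and the probes of Section 4.1, now with $n=2N^2$ and without the waiting action. For each probe, add a state $x'_{j,i}$ whose actions both lead to $x_{j,i}$. Assign the candidate values $u_j$ to station $j$, $\gamma y_{j,i}$ to $x_{j,i}$, and $\gamma^2y_{j,i}$ to $x'_{j,i}$.

Station $j<J$ now has one state for each pair $i<i'$, with weight $1/(Z(i'-i))$. The normalizing constant satisfies $Z\le n(1+\ln n)$. At this state, action 1 leads to

$$\tfrac15\,x'_{j,i'}+\tfrac\beta5\,x_{j,i}+\tfrac{4-\beta}5\,[y],$$

where $y$ is chosen so that the expected candidate value is $m_j$. The values of the first two states lie below $m_j$ by at most $2w_j$ and $w_j$, respectively. Hence $y\in[m_j,m_j+w_j]\subseteq[u_j,u_{j+1}]$. Action 2 exchanges $i$ and $i'$ and keeps the same $y$.

As in A.3, the candidate is $v$, and the MDP is 2-local. The gap of action 2 is

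$$\frac{\gamma^2-\beta\gamma}5\,(y_{j,i'}-y_{j,i})=\frac{\gamma w_j(i'-i)}{5hn}\ge\frac{i'-i}{20hnH}.$$

Fix a second-order abstraction of size $N$. Let $r$ be the reward of Lemma 1, and let $U$ be its optimal value for discount $\beta$. Then

$$U(x'_{j,i})=r(x'_{j,i},x_{j,i})+\beta U(x_{j,i}).$$

Suppose that $i$ and $i'$ have the same pair of labels $(\phi(x'_{j,i}),\phi(x_{j,i}))$. The two actions then have the same expected immediate reward, and

$$U(x'_{j,i'})+\beta U(x_{j,i})=U(x'_{j,i})+\beta U(x_{j,i'}).$$

So both actions are optimal for $r$. Let $\rho$ be a biased policy that takes action 2 at all such states.

There are at most $N^2$ pairs of labels, so each station contains at least $n-N^2=n/2$ such states. Therefore,

$$\Sigma(\rho)\ge J\cdot\frac n2\cdot\frac1{20hnHZ}\ge\frac1{160\,hn(1+\ln n)}.$$

The last argument of A.3 applies unchanged. It gives a loss of at least $\min\{1/8,\Sigma(\rho)/16\}\ge c/(hN^2\log_2(2N))$. ∎
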